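\documentclass[twoside,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Recovering Accordant Clusterings with One Lemma and One Count}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Accordant clustering looks for a good partition of the data that keeps a
prescribed share of several given groups together. Dhurandhar, Ackerman and
Wang showed that, on clusterable data whose cores each hold an $\epsilon'$
fraction of the points, their algorithm Akmeans comes within $2\epsilon$ of
the optimal accordant clustering with probability at least
$1-ke^{-\epsilon' k}$. We give a short, self-contained proof that uses one
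property of the assignment step and a count of initial centers. It yields the
success probability $k!\,(\epsilon')^k$. This is never smaller than the
original bound and is positive for every $k$, whereas the original bound is
negative for $k\ge3$.
\end{abstract}

\section{Introduction}

Data to be clustered often arrives already divided into groups, such as the
arms of a medical trial. A cluster tells us about a group only if it contains
much of that group. Dhurandhar, Ackerman and Wang~\cite{daw} made this
requirement precise under the name \emph{accordant clustering}, and adapted
$k$-means to enforce it. Their main theorem says that the resulting algorithm,
Akmeans, can approximately recover the best accordant clustering of
well-structured data.

An analysis of Akmeans has three things to check: that its clusterings are
accordant, that its forced assignments do not spoil a good start, and that
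later iterations do not raise the cost. We obtain all three from one fact:
\emph{the assignment step returns a cheapest accordant clustering for the
current centers}. After that, the proof never refers to groups, penalties or
ties. What remains is to count the good starts. The count needs no tail
estimate or union bound, and it gives a stronger result.

We first fix the definitions and review earlier work. We then describe the
algorithm and prove the fact above. Finally, we deduce the theorem
of~\cite{daw} and its corollary on restarts.

\section{Clustering Framework}

\subsection{Notation and Definitions}

Let $X$ be a set of $n$ points in Euclidean space, partitioned into groups
$X_1,\dots,X_m$. A \emph{clustering} $\mc C=(C_1,\dots,C_k)$ is a partition of
$X$ into $k$ labeled parts, which may be empty (see
Section~\ref{sec:disc}). Fix $r\in\{1,\dots,m\}$ and $t\in[0,1]$.

\begin{definition}[Accordant clustering~\cite{daw}]
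A clustering is \emph{$(r,t)$-accordant}, or just \emph{accordant}, if for at
least $r$ of the groups $X_i$, some cluster contains at least $t|X_i|$ points
of $X_i$.
\end{definition}

For centers $c=(c_1,\dots,c_k)$, put
\[
\Phi(\mc C;c)=\sum_{j=1}^k\sum_{x\in C_j}\|x-c_j\|^2,
\qquad
\Phi(\mc C)=\min_c\Phi(\mc C;c).
\]
The minimum is attained at the cluster means, so $\Phi(\mc C)$ is the
$k$-means cost. Let $\mc C^*$ be a clustering of least cost $\OPT$, and let
$\mc C_A$ be an accordant clustering of least cost. The distance between two
clusterings is
\[
\dist(\mc C,\mc C')=\min_{\sigma\in S_k}\frac1n\sum_{j=1}^k
|C_j\setminus C'_{\sigma(j)}|.
\]
Composing permutations shows that it obeys the triangle inequality.

\subsection{Contrast with Earlier Analyses}

The closest work is~\cite{daw}. Its Lemma~2 shows that the cost does not
increase, by way of an intermediate clustering that keeps the old forced
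assignments and updates the others. That paper also remarks informally that
Akmeans minimizes the penalty of meeting its constraint. Lemma~\ref{lem} below
is the exact form of that remark. It holds for arbitrary centers, so it covers
the first iteration as well as the later ones.

Cores are due to Ackerman and Dasgupta~\cite{ad}, as is the idea of recovering
a clustering by sampling a point from each core. They sample $\ell\ge k$
centers and succeed with probability $1-ke^{-\beta\ell}$, where $\beta$ is the
fraction of the data in the smallest core. The bound in~\cite{daw} is this
expression at $\ell=k$. In that case a sample that meets every core meets each
exactly once, which is why a direct count suffices. The clusterability
condition is that of Balcan, Blum and Gupta~\cite{bbg}. The descent argument is
Lloyd's~\cite{lloyd}, and Bradley, Bennett and Demiriz~\cite{bbd} used it with
an exactly solved, constrained assignment step.

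The original proof of the theorem is in a supplement that is not part of the
arXiv version of~\cite{daw}. We have not seen it, so our comparison is with the
published ingredients just listed. The outline of starting in the cores,
descending, and applying clusterability is suggested by the hypotheses
in~\cite{daw}, and we do not claim it as new.

\section{Accordant $k$-means}

\subsection{Description}

Given centers $c$, the \emph{penalty} for sending $x$ to $c_j$ is
$\|x-c_j\|^2-\min_\ell\|x-c_\ell\|^2\ge0$. A \emph{placement} of a group $X_i$
sends $\lceil t|X_i|\rceil$ of its points to a single center. The \emph{price}
of $X_i$ is the least total penalty of a placement. It is found by sorting the
group by penalty once for each center.

Akmeans~\cite{daw} draws $k$ initial centers uniformly from $X$, with or
without replacement, and alternates two steps.
\begin{enumerate}
\item \emph{Assign.} Take the $r$ groups of lowest price and carry out a
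cheapest placement of each. Send every other point to a nearest center.
\item \emph{Update.} Move each center to the mean of its cluster. The center of
an empty cluster may be put anywhere.
\end{enumerate}
Ties are broken arbitrarily. The algorithm stops after a set number of
iterations, or once the cost falls by at most a tolerance $\delta\ge0$, and it
outputs its last assignment. The pseudocode in~\cite{daw} speaks of $r$
group--center pairs; as the description accompanying it requires, these come
from $r$ different groups.

\subsection{Optimality and Convergence}

\begin{lem}\label{lem}
For any centers $c$, the assignment step returns an accordant clustering that
minimizes $\Phi(\,\cdot\,;c)$ among all accordant clusterings.
\end{lem}

\begin{proof}
The result contains placements of $r$ groups, so it is accordant. Its total
penalty is the sum of the $r$ lowest prices. Every accordant clustering
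contains placements of $r$ groups, so its total penalty is at least that sum.
Finally, $\Phi(\mc C;c)$ is the total penalty of $\mc C$ plus
$\sum_x\min_\ell\|x-c_\ell\|^2$, which does not depend on $\mc C$.
\end{proof}

If $\mc C$ and $\mc C'$ are consecutive assignments and $c$ is the tuple of
centers computed between them, the lemma gives
\begin{equation}\label{eq:descent}
\Phi(\mc C')\le\Phi(\mc C';c)\le\Phi(\mc C;c)=\Phi(\mc C).
\end{equation}
There are finitely many clusterings, so the cost is eventually constant and the
algorithm stops.

\section{Qualitative Guarantees}

The guarantee rests on two notions. The first says that cheap clusterings
resemble the optimal one. The second singles out the points that can stand for
their whole cluster.

\begin{definition}[$(\alpha,\epsilon)$-property~\cite{bbg}]
Call a clustering $\mc C$ \emph{near-optimal} if
$\Phi(\mc C)\le\alpha\cdot\OPT$. The dataset has the
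\emph{$(\alpha,\epsilon)$-property} if $\dist(\mc C,\mc C^*)<\epsilon$ for
every near-optimal $\mc C$.
\end{definition}

\begin{definition}[Core~\cite{ad}]
The \emph{core} of a cluster $B_j$ consists of those $z\in B_j$ such that
$\|x-z\|<\|x-y\|$ for all $x\in B_j$ and $y\in X\setminus B_j$.
\end{definition}

The following contains Theorem~1 of~\cite{daw}.

\begin{thm}\label{thm}
Suppose that $X$ has the $(\alpha,\epsilon)$-property and a near-optimal
$(r,t)$-accordant clustering $\mc B$ whose cores each have at least
$\epsilon'n>0$ points. Then the output $\mc C$ of Akmeans is $(r,t)$-accordant,
and $\dist(\mc C,\mc C_A)<2\epsilon$ with probability at least
\begin{equation}\label{eq:prob}
k!\,(\epsilon')^k\;\ge\;1-ke^{-\epsilon'k}.
\end{equation}
\end{thm}

\begin{proof}
The output is accordant by Lemma~\ref{lem}. There are at most $n^k$ equally
likely initial tuples $c$, and at least $k!\,(\epsilon'n)^k$ of them have one
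center in each core of $\mc B$. We show that every such start succeeds.

Number the clusters of $\mc B$ so that $c_j$ lies in the core of $B_j$. Each
point of $B_j$ then has $c_j$ as its only nearest center, so $\mc B$ is the
unique minimizer of $\Phi(\,\cdot\,;c)$. Since $\mc B$ is accordant, it is the
first assignment, by Lemma~\ref{lem}. Hence $\Phi(\mc C)\le\Phi(\mc B)$
by~\eqref{eq:descent}. Now
$\Phi(\mc C_A)\le\Phi(\mc C)\le\Phi(\mc B)\le\alpha\cdot\OPT$, and therefore
\begin{equation}\label{eq:close}
\dist(\mc C,\mc C_A)\le\dist(\mc C,\mc C^*)+\dist(\mc C^*,\mc C_A)<2\epsilon.
\end{equation}

It remains to compare the two bounds in~\eqref{eq:prob}. For $k=1$ this is
$e^{-\epsilon'}\ge1-\epsilon'$. For $k=2$ we have
$2(\epsilon')^2+2e^{-2\epsilon'}\ge2(\epsilon')^2+2(1-\epsilon')^2\ge1$. For
$k\ge3$ the right side is at most $1-3/e<0$, because the cores are disjoint and
so $\epsilon'k\le1$.
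\end{proof}

The guarantee for restarts, Corollary~1 of~\cite{daw}, improves in the same
way.

\begin{cor}\label{cor}
Under the hypotheses of Theorem~\ref{thm}, the cheapest output $\mc C$ of $R$
independent runs is $(r,t)$-accordant, and $\dist(\mc C,\mc C_A)<2\epsilon$
with probability at least
\[
1-\bigl(1-k!\,(\epsilon')^k\bigr)^R\;\ge\;1-\bigl(ke^{-\epsilon'k}\bigr)^R.
\]
\end{cor}

\begin{proof}
Every run has an accordant output. With at least the stated probability, some
run starts with one center in each core. Then $\Phi(\mc C)\le\Phi(\mc B)$, and
\eqref{eq:close} follows as before.
\end{proof}

\section{Discussion}\label{sec:disc}

The original bounds are positive only for $k\le2$. Corollary~\ref{cor} shows
that, for every $k$, restarts drive the failure probability to zero at a rate
independent of $n$. We close with two remarks, neither of which is used above.

\medskip\noindent\textbf{Empty clusters.}
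The treatment of empty clusters is left open in~\cite{daw}. The original
guarantees follow from our proof even if the $(\alpha,\epsilon)$-property is
assumed only for clusterings with no empty part. Only $k=2$ needs checking. In
that case $B_1$ and $B_2$ lie strictly on opposite sides of the bisector of two
points, one from each core. Their means therefore differ, and
$\Phi(\mc B)<\Phi((X,\emptyset))$. We applied the property only to clusterings
of cost at most $\Phi(\mc B)$, and so none of them has an empty part.

\medskip\noindent\textbf{Can the count be improved?}
Not at $\epsilon'=1/k$. The example uses the fact that Lloyd's method can
freeze at its first assignment in high dimension; see~\cite{sl}. Let $k\ge2$
and $n=ks$, take orthonormal vectors $e_{ja}$ and $f_j$ for $j\le k$ and
$a\le s$, and put
\[
B_j=\{e_{ja}+n^{-1/2}f_j: a\le s\}.
\]
Make each point its own group, so that every clustering is accordant. Squared
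distances are $2$ within a cluster of $\mc B$ and $2+2/n$ across clusters, so
each $B_j$ is its own core. A clustering with $q$ nonempty parts costs $n-q$ in
the $e$-coordinates, and costs zero in the $f$-coordinates only if it refines
$\mc B$. Thus $\mc B$ is the unique optimum up to labels. The hypotheses hold
with $\alpha=1$ and $\epsilon=1/(3n)$, and success means returning $\mc B$.

Distinct initial centers fall in distinct clusters of the first assignment.
After the update, a point in a cluster of size $u$ has squared distance at most
$1-1/u+2/n$ to its own mean, and at least $1+1/v$ to the mean of another
cluster of size $v$. Since $1/u+1/v>2/n$, no point ever moves. A start with
distinct centers therefore succeeds only if it has one center in each $B_j$. As
$s\to\infty$, repeated centers have vanishing probability, and the success
probability tends to $k!/k^k$. A better guarantee under these hypotheses would
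thus require changing the algorithm, for instance its choice of initial
centers.

\begin{thebibliography}{9}

\bibitem{ad}
M.~Ackerman and S.~Dasgupta.
Incremental clustering: The case for extra clusters.
In \emph{Advances in Neural Information Processing Systems}, 2014.
arXiv:1406.6398.

\bibitem{bbg}
M.-F. Balcan, A.~Blum, and A.~Gupta.
Approximate clustering without the approximation.
In \emph{ACM--SIAM Symposium on Discrete Algorithms}, 2009.

\bibitem{bbd}
P.~S. Bradley, K.~P. Bennett, and A.~Demiriz.
Constrained $k$-means clustering.
Technical Report MSR-TR-2000-65, Microsoft Research, 2000.

\bibitem{daw}
A.~Dhurandhar, M.~Ackerman, and X.~Wang.
Uncovering group level insights with accordant clustering.
arXiv:1704.02378, 2017.

\bibitem{lloyd}
S.~P. Lloyd.
Least squares quantization in PCM.
\emph{IEEE Transactions on Information Theory}, 28(2):129--137, 1982.

\bibitem{sl}
D.~Silva-S\'anchez and R.~R. Lederman.
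An observation on Lloyd's $k$-means algorithm in high dimensions.
arXiv:2506.14952, 2025.

\end{thebibliography}

\end{document}
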